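# The Price of Not Knowing the Optimal Split in Ensemble Estimation of a Gaussian Maximum Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

The ensemble estimator behind Ensemble Bootstrapped Q-Learning estimates the largest of $m$ means by spending some samples on selecting an action and the rest on evaluating it. The best split depends on the unknown means, and Peer et al. (2021) suggested learning it from the data. We determine how well this can be done with $N$ independent Gaussian samples per action and a common known variance. The *price* of an estimator is the worst-case ratio between its mean squared error (MSE) and that of the best split for the true means.

As $m\to\infty$ with $N/\sqrt{\ln m}\to\infty$, a fixed ensemble of size $K$ has price $(2+o(1))(K-1)\ln m$. If the split is a stopping time shared by all actions, the optimal price is $(1+o(1))\sqrt{\ln m}$, and a random split that ignores the data attains it. Over all estimators, for $N\ge\ln m$, the optimal price is $\Theta(\ln\ln m/\ln\ln\ln m)$. Hence no estimator matches the best split up to a universal constant. The last rate is attained by an explicit estimator with nonpositive bias.

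## 1. Introduction

Q-learning bootstraps from a maximum of noisy values, and this maximum is biased upward (Smith & Winkler, 2006). The double estimator (DE) of van Hasselt (2010) makes the bias nonpositive by selecting an action with half of the samples and evaluating it with the other half. Peer et al. (2021) replace the two halves by $K$ ensemble members, of which one selects and the others evaluate. This ensemble estimator (EE) is the basis of their algorithm, Ensemble Bootstrapped Q-Learning (EBQL).

Their analysis identifies EE with a double estimator that splits the samples unevenly, and gives its MSE for every split. For two Gaussian actions of equal variance, they prove that the best split selects with fewer than half of the samples. The best split also moves with the gap between the means. They therefore propose, as future work, to vary the number of selecting members according to what has been observed.

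We ask how much of the benefit of the best split can be obtained without knowing the means. Our benchmark is an oracle that knows the means and uses them only to choose the split. We measure an estimator by its price, the largest factor by which its MSE exceeds the oracle's. All results concern $m$ independent Gaussian actions with a common known variance and $N$ samples each.

**Contributions.**

- We find the price of splitting, with exact leading constants, when $m\to\infty$ and $N/\sqrt{\ln m}\to\infty$ (Theorem 1). It is $2(K-1)\ln m$ for EE with fixed $K$, and $\sqrt{2\ln m}$ for the best fixed split. For the best rule that watches all actions and decides when to stop selecting, it is $\sqrt{\ln m}$. A data-independent random split attains this value, so observing the data gives no first-order improvement in price.
- We prove a lower bound for every estimator, whether or not it splits its samples (Theorem 2). For $N\ge\ln m$, it is of order $\ln\ln m/\ln\ln\ln m$.
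- We construct an estimator with nonpositive bias that matches this lower bound up to a universal constant, for all $m$ and $N$ (Theorem 3).

## 2. Preliminaries

### 2.1. Estimating the Maximum Mean

Let $m,N\ge2$. We observe independent samples $S_a(n)\sim\mathcal N(\mu_a,\sigma^2)$ for $a\in[m]$ and $n\in[N]$. The target is $\mu^*=\max_a\mu_a$, and the gaps are $\Delta_a=\mu^*-\mu_a$. Estimators may use an independent random seed.

We rescale so that $\sigma^2=N$. The mean of all samples of one action then has unit variance, and every MSE is in units of $\sigma^2/N$.

We write $L=\ln m$. The standard normal density, distribution function and upper tail are $\varphi$, $\Phi$ and $\bar\Phi$. The variables $Z,Z_1,Z_2,\dots$ are independent standard normals, and $c,C$ denote positive universal constants.

### 2.2. The Ensemble Estimator

The single estimator (SE) is the largest of the $m$ sample means. For $1\le n\le N-1$, the weighted double estimator $\text{W-DE}_n$ selects the action whose first $n$ samples have the largest mean. It returns the mean of the remaining $N-n$ samples of that action. DE is the case $n=N/2$, and EE is the case $n=N/K$ (Peer et al., 2021).

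Because the two parts of the sample are independent, the MSE of $\text{W-DE}_n$ is
$$
R_n(\mu)=v(n)+G_\mu(n/N),\qquad v(n)=\frac{N}{N-n}. \tag{1}
$$
Here $G_\mu(r)=\mathbb E[\Delta_{\hat a}^2]$, where $\hat a$ maximizes the *score* $\sqrt r\,\mu_a+Z_a$.

**Lemma 1.** *The function $G_\mu$ is nonincreasing, and $G_\mu(r)\le(\sqrt{2L}+2)^2/r$.*

The proof is in Appendix A. For even $N$, it follows that $R_{N/2}\le2R_n$ whenever $n\le N/2$. Tuning $K$ alone therefore improves on DE by a factor of at most two. Larger gains require several members to select.

### 2.3. The Oracle Split

The oracle risk and the price of an estimator $T$ are
$$
R^*(\mu)=\min_{1\le n\le N-1}R_n(\mu),\qquad 
\rho(T)=\sup_{\mu\in\mathbb R^m}\frac{\mathbb E_\mu(T-\mu^*)^2}{R^*(\mu)} .
$$
By Lemma 1 with $n=\lceil N/2\rceil$, we have $1<R^*(\mu)\le C\ln m$. When all means are equal, $R^*(\mu)=N/(N-1)$.

## 3. Related Work

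**Estimators of the maximum mean.** Van Hasselt (2013) studies cross-validation estimators that select with either one fold or all but one. His experiments show that the better choice depends strongly on the instance. Other proposals weight the actions (D'Eramo et al., 2016) or interpolate between SE and DE (Zhang et al., 2017). Nguyen et al. (2024) prove instance-dependent MSE bounds for an estimator that averages the leading actions, an idea we also use. To our knowledge, no earlier work gives an oracle inequality or a lower bound relative to the best split.

**Inference after selection.** The cost of sample splitting is studied by Fithian et al. (2014) and Rinaldo et al. (2016). Andrews et al. (2024), Zrnic & Fithian (2024) and Shi & Barber (2026) construct confidence intervals for the winner that shorten when it has few close competitors. Shi and Barber use the distance between the first and the $j$-th largest observation, and one component of our estimator uses the same statistic.

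**Adaptation.** Our upper bound follows Lepski (1990) in combining estimators through penalties. Our lower bounds trade the risk at one parameter against the risk at others, as in Brown & Low (1996). The hard instances lie near the detection boundary for very sparse normal means (Ingster, 1997; Donoho & Jin, 2004). Carpentier et al. (2018) obtain minimax and adaptive rates for an extreme mean shared by many coordinates, which is a different benchmark. Randomizing a commitment time is a standard device in online algorithms (Karlin et al., 1994).

## 4. The Price of Choosing the Split

### 4.1. Fixed and Sequential Splits

Suppose that ensemble members hold disjoint batches of samples and are consulted one at a time. After each member, we either consult another or commit to an action and let the unused members evaluate it. The following definition allows batches as small as one sample per action.

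Let $\mathcal F_n$ be generated by the random seed and the first $n$ samples of every action. A **sequential split** consists of a stopping time $\tau\in\{0,\dots,N-1\}$ and an $\mathcal F_\tau$-measurable action $\hat a$. It returns the mean of samples $\tau+1,\dots,N$ of $\hat a$. The selected action need not be the empirical leader.

Conditioning on $\mathcal F_\tau$ shows that a sequential split has nonpositive bias and
$$
\mathrm{MSE}=\mathbb E_\mu[v(\tau)]+\mathbb E_\mu[\Delta_{\hat a}^2]. \tag{2}
$$

**Theorem 1.** *Let $m\to\infty$, and let $N=N(m)$ satisfy $N/\sqrt{\ln m}\to\infty$.*

1. *SE has price $(2+o(1))\ln m$. For fixed $K\ge2$ dividing $N$, EE has price $(2+o(1))(K-1)\ln m$.*
2. *The best fixed split has price $\min_n\rho(\text{W-DE}_n)=(1+o(1))\sqrt{2\ln m}$.*
3. *The infimum of the price over sequential splits is $(1+o(1))\sqrt{\ln m}$. It is attained, to this order, by $\text{W-DE}_n$ with $n=N-\lfloor N/W\rfloor$, where $W$ is independent of the data and uniform on $[L^{1/4},\,L^{1/4}+2\sqrt L]$.*

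The proof is in Appendix C. When all means are equal, the oracle stops at once, so a competitive rule cannot wait too long. There are also instances whose best actions are undetectable until some late time and easy to find shortly afterward. The next proposition turns these instances into a constraint on the rule's behavior at $\mu=0$.

**Proposition 1.** *In the regime of Theorem 1, fix $0<x<x'$. There is a sequence $\varepsilon_m\to0$ such that every sequential split $T$ satisfies*
$$
\mathbb P_0\big(v(\tau)\le x\sqrt L\big)\le(1+\varepsilon_m)\frac{x'\rho(T)}{2\sqrt L}+\varepsilon_m .
$$

The proof is in Appendix B.

### 4.2. Arbitrary Estimators

An estimator could instead choose the split after seeing all the data, average over splits, or use no split. The next theorem covers all of these options. Define the increasing function $\psi$ and the quantity $V$ by
$$
\psi(x)=\frac{\ln(x+16)}{\ln\ln(x+16)}\quad(x\ge0),\qquad V=\min\{N,\ln m\}.
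$$

**Theorem 2.** *For all $m,N\ge2$, every estimator $T$ has $\rho(T)\ge c\,\psi(V)$. Moreover, if $V$ exceeds a universal constant, at least one of the following holds:*

1. *$T$ has MSE at least $V^{3/4}/16$ at some $\mu$ with $R^*(\mu)\le3$.*
2. *$T$ has MSE at least $V/8$ at some $\mu$ with $R^*(\mu)\le CV/\psi(V)$.*

The proof is in Appendix D. The rate comes from the following balance. We plant many equally good actions among a much larger number of inferior ones. For the oracle to gain a factor $\kappa$, its selection must fail with probability $O(1/\kappa)$, so about $\ln\kappa$ planted actions must stand out. In our construction, each of them contributes about $\kappa$ to the log-likelihood ratio. An estimator that is accurate without the planted actions needs a log-likelihood ratio of order $\ln V$ before it can react. Solving $\kappa\ln\kappa\asymp\ln V$ gives $\kappa\asymp\psi(V)$.

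## 5. An Adaptive Ensemble Estimator

The Adaptive Ensemble Estimator (AEE) tries a geometric sequence of splits. At each split it forms three conservative estimates, and it returns the largest of all of them, less a constant. It is not a sequential split, since it compares the splits after seeing all the data.

**Algorithm 1 (AEE, in units where $\sigma^2=N$).** For $i=1,\dots,\lfloor\log_2N\rfloor$:

1. Set
$$
h_i=\lfloor N/2^i\rfloor,\quad v_i=N/h_i,\quad s_i=(1-h_i/N)^{-1/2},\quad j_i=\min\{m,\;2+\lfloor\tfrac18\log_2 i\rfloor\}.
$$
2. For each action $a$, let $\hat\mu^{(1)}_a$ be the mean of its first $N-h_i$ samples and $\hat\mu^{(2)}_a$ the mean of its last $h_i$. Rank the actions as $a_1,a_2,\dots$ by decreasing $\hat\mu^{(1)}_a$.
3. Compute
$$
U_{i,1}=\hat\mu^{(2)}_{a_1}-2\sqrt{iv_i},\qquad
U_{i,2}=\frac1{j_i}\sum_{l=1}^{j_i}\hat\mu^{(2)}_{a_l}-2\sqrt{iv_i/j_i},
$$
$$
U_{i,3}=\begin{cases}\hat\mu^{(1)}_{a_1}-is_i&\text{if }\hat\mu^{(1)}_{a_1}-\hat\mu^{(1)}_{a_{j_i}}>s_i,\\-\infty&\text{otherwise.}\end{cases}
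$$

Return $T_{\rm AEE}=U-3$, where $U$ is the maximum of all the $U_{i,1},U_{i,2},U_{i,3}$.

**Theorem 3.** *For all $m,N\ge2$ and $\mu\in\mathbb R^m$, we have $\mathbb E_\mu T_{\rm AEE}\le\mu^*$ and*
$$
\mathbb E_\mu(T_{\rm AEE}-\mu^*)^2\le C\,R^*(\mu)\,\psi\big(\min\{N,R^*(\mu)\}\big).
$$
*Consequently, the optimal price is $\Theta(\psi(V))$, both among all estimators and among those with nonpositive bias.*

The proof is in Appendix E. The terms $U_{i,1}$ alone form a Lepski-type estimator, for which the same proof gives the larger factor $\ln(1+R^*)$. The other two terms supply the improvement, through a dichotomy. If the leader is well ahead of the $j$-th action, its selection bias is small and $U_{i,3}$ is accurate. If the top $j$ actions are close together and the leader is usually good, then all $j$ are usually good. In that case $U_{i,2}$ divides the squared penalty by $j$.

Two lemmas make this precise. In both, $Y_a\sim\mathcal N(\theta_a,1)$ are independent, $a_1,a_2,\dots$ ranks them in decreasing order, and $2\le j\le m$.

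**Lemma 2 (Isolated leader).** *For every $t\ge0$,*
$$
\mathbb P\big(Y_{a_1}>\max_a\theta_a+t,\;\;Y_{a_1}-Y_{a_j}>1\big)\le(j-1)e^{1/2-t}.
$$

**Lemma 3 (Crowded leader).** *For every $\mathcal B\subseteq[m]$,*
$$
\mathbb P\big(\{a_1,\dots,a_j\}\cap\mathcal B\ne\emptyset,\;\;Y_{a_1}-Y_{a_j}\le1\big)\le2^{j-1}\,\mathbb P(a_1\in\mathcal B)^{1/4}.
$$

## 6. Summary and Future Work

We determined the price of not knowing the best split for Gaussian actions with a common known variance. For large $m$ and $N\ge\ln m$, it is of order $\ln m$ for a fixed ensemble and $\sqrt{\ln m}$ for the best sequential split. For the best estimator of any kind, it is of order $\ln\ln m/\ln\ln\ln m$.

The problem already arises in a two-step undiscounted MDP, where an unrewarded action leads to a state with $m$ terminal actions and therefore has value $\mu^*$. Theorem 2 applies to any variant of EBQL that sees at most $N$ rewards per terminal action. The benchmark remains the oracle estimator (1). We make no claim about the learning dynamics of EBQL or about function approximation.

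The function $\psi$ grows very slowly, and we have not optimized the constants in Theorems 2 and 3. These theorems settle the order of the optimal price, and do not show that AEE is preferable at practical sample sizes. Unequal variances remain open, as do splits that stop at different times for different actions. Theorem 2 applies to the latter, but the lower bound in Theorem 1 does not cover them.

## A. Proof of Lemma 1 and a Divergence Bound

We use the standard bounds $\bar\Phi(t)\le\min\{e^{-t^2/2},\varphi(t)/t\}$ for $t>0$ and $\bar\Phi(t)\ge\varphi(t)/(2t)$ for $t\ge1$. We also use $\varphi(t+y)\le\varphi(t)e^{-ty}$, which holds for all real $t,y$.

### A.1. Proof of Lemma 1

Let $r<r'$, and let $a$ and $a'$ maximize the scores at $r$ and $r'$ with the same noise. Adding the two optimality inequalities gives $(\sqrt{r'}-\sqrt r)(\mu_{a'}-\mu_a)\ge0$. Hence $\Delta_{a'}\le\Delta_a$, which proves monotonicity.

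For an optimal action $a^*$, we have $\sqrt r\,\Delta_{\hat a}\le\max_aZ_a-Z_{a^*}$. The maximum has mean in $[0,\sqrt{2L}]$, and its variance is at most $1$ by the Gaussian Poincaré inequality. The right side therefore has $L^2$ norm at most $\sqrt{2L}+2$. ∎

### A.2. The Block Prior

Let $k,b$ be positive integers with $kb\le m$, and let $\Delta>0$. Fix a vector $\mu^0$ whose first $kb$ entries are zero, and divide these entries into $k$ blocks of size $b$. The *block prior* chooses one action uniformly and independently in each block and raises its mean to $\Delta$. We call these actions *planted*. Let $\bar{\mathbb P}$ be the resulting mixture law of the data, and let $\mathbb P_0$ be the law under $\mu^0$.

**Lemma 4.** *Let $1\le n\le N$ and $D=\Delta\sqrt{n/N}$. If $0<z\le D/2$ and $\ln b\ge D^2/2+Dz$, then on $\mathcal F_n$*
$$
\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb P_0)\le 2kD\varphi(z)/z^2 .
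$$

*Proof.* The scores $Y_a=\sqrt{n/N}\,\mu_a+Z_a$ are sufficient, and the divergence adds over blocks. The likelihood ratio of one block is $b^{-1}\sum_ae^{DY_a-D^2/2}$. By symmetry, we may compute the expectation of its logarithm given that the first action is planted, so that $Y_1=D+Z$. Each of the other exponentials has mean one. Jensen's inequality, applied given $Z$, bounds the block's divergence by
$$
\mathbb E\ln\big(1+e^{D^2/2+DZ}/b\big)\le\mathbb E\ln\big(1+e^{D(Z-z)}\big).
$$
Since $\ln(1+e^y)\le y_++e^{-|y|}$, this is at most
$$
\varphi(z)\int_{\mathbb R}\big(Dy_++e^{-D|y|}\big)e^{-zy}\,dy=\varphi(z)\Big(\frac D{z^2}+\frac{2D}{D^2-z^2}\Big).
$$
Finally, $D^2-z^2\ge3z^2$. ∎

## B. Proof of Proposition 1

All $o(1)$ terms in this proof are uniform over sequential splits.

**Construction.** Choose $x<x_1<x_2<x'$. For fixed $y>0$, put
$$
n_y=N-\lceil N/(y\sqrt L)\rceil,\qquad r_y=n_y/N=1-\frac{1+o(1)}{y\sqrt L}.
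$$
Then $v(n)\le y\sqrt L$ if and only if $n\le n_y$. Use the block prior with $\mu^0=0$ and
$$
u=\sqrt{2L},\quad z=L^{1/4},\quad k=\lceil e^{z^2/2}\rceil,\quad b=\lfloor m/k\rfloor,\quad\Delta=(u-z)/\sqrt{r_{x_2}} .
$$
We have $\Delta^2=(2+o(1))L$. At time $n_y$, a planted action has mean score
$$
D_y=\sqrt{r_y}\,\Delta=u-z+\frac1{\sqrt2}\Big(\frac1{x_2}-\frac1y\Big)+o(1).
$$
Hence there is a fixed $\eta>0$ such that, for large $m$,
$$
D_{x_1}\le u-z-\eta,\qquad D_{x'}\ge u-z+\eta .
$$

**The oracle succeeds at time $n_{x'}$.** The probability that some unplanted score exceeds $u+\eta/2$ is at most $me^{-(u+\eta/2)^2/2}\le e^{-u\eta/2}$. The probability that no planted score exceeds this level is at most $\exp(-k\bar\Phi(z-\eta/2))$. For large $m$,
$$
k\bar\Phi(z-\eta/2)\ge\frac{e^{z\eta/2-\eta^2/8}}{2z\sqrt{2\pi}}\ge L .
$$
Both probabilities are therefore $o(1/L)$. By (1), every $\mu$ in the support of the prior satisfies
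$$
R^*(\mu)\le x'\sqrt L+o(1). \tag{3}
$$

**Nothing is detectable at time $n_{x_1}$.** Write $D=D_{x_1}$. Since $u-z\ge D+\eta$, for large $m$ we have
$$
\ln b=L-\frac{z^2}2-o(1)=\frac{(u-z)^2}2+(u-z)z-o(1)\ge\frac{D^2}2+D(z+\eta).
$$
Lemma 4, with $z+\eta$ in place of $z$, bounds the divergence on $\mathcal F_{n_{x_1}}$ by $C\sqrt L\,e^{-z\eta}=o(1)$. By Pinsker's inequality, $\bar{\mathbb P}$ and $\mathbb P_0$ differ by $o(1)$ on every event in $\mathcal F_{n_{x_1}}$.

**Stopping early selects a wrong action.** On $\{\tau\le n_x\}$, let $H$ be the mean of samples $n_x+1,\dots,n_{x_1}$ of $\hat a$. Given $\mu$ and $\mathcal F_{n_x}$, it is normal with mean $\mu_{\hat a}$ and variance $1/(r_{x_1}-r_x)$. This variance is $O(\sqrt L)=o(\Delta^2)$.

The event $\mathcal E=\{\tau\le n_x,\ H\le\Delta/2\}$ belongs to $\mathcal F_{n_{x_1}}$. Consequently,
$$
\bar{\mathbb P}(\mu_{\hat a}=0)\ge\bar{\mathbb P}(\mathcal E)-o(1)\ge\mathbb P_0(\mathcal E)-o(1)\ge\mathbb P_0(\tau\le n_x)-o(1).
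$$
Averaging (2) over the prior and using (3) gives
$$
\rho(T)\big(x'\sqrt L+o(1)\big)\ge\Delta^2\big(\mathbb P_0(\tau\le n_x)-o(1)\big).
$$
Dividing by $\Delta^2=(2+o(1))L$ completes the proof. ∎

## C. Proof of Theorem 1

For a given $\mu$, let $n^*$ be an optimal split, and write $v^*=v(n^*)$ and $G^*=G_\mu(n^*/N)$.

We first bound the price of a fixed split $n$, with $v=v(n)$. If $n^*\le n$, Lemma 1 gives $R_n\le v+G^*\le vR^*$. If $n^*>n$, then $R^*\ge v$, and we use the second part of Lemma 1 together with $vn/N=v-1$. The two cases give
$$
\rho(\text{W-DE}_n)\le\max\Big\{v,\;1+\frac{(\sqrt{2L}+2)^2}{v-1}\Big\}. \tag{4}
$$

**Proof of part (1).** The error of SE is at most $\max_a|Z_a|$, whose second moment is $(2+o(1))L$. At $\mu=0$, its MSE is $(2+o(1))L$ while $R^*\to1$. This gives the price of SE.

For EE, the upper bound is (4) with $v=K/(K-1)$. For the lower bound, fix a small $\delta>0$. Give one action the mean $\Delta=(1-\delta)\sqrt{2KL}$ and all others the mean zero. At $r=1/K$, the best action has score $(1-\delta)\sqrt{2L}+Z$. The largest other score, divided by $\sqrt{2L}$, tends to $1$ in probability. Hence EE has MSE at least $(1-o(1))\Delta^2$.

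Now let $r'=(1+\delta)^2/((1-\delta)^2K)<1$, and take $n=\lceil r'N\rceil$. Comparing the scores with $(1+\delta/2)\sqrt{2L}$ bounds the probability of a wrong selection by $e^{-\delta^2L/4}+e^{-\delta L}$. Thus $R^*\le(1-r')^{-1}+o(1)$, and the price is at least
$$
(2-o(1))(1-\delta)^2(1-r')KL.
$$
Letting $\delta\downarrow0$ proves the claim.

**Lower bounds in parts (2) and (3).** Suppose that along a subsequence some sequential splits have price at most $\gamma\sqrt L$, for a constant $\gamma>0$. Apply Proposition 1 and let $x'\downarrow x$. For every $x>0$, this gives
$$
\limsup\mathbb P_0\big(v(\tau)\le x\sqrt L\big)\le\gamma x/2 . \tag{5}
$$
At $\mu=0$, equation (2) gives $\mathbb E_0v(\tau)\le\gamma\sqrt L\,N/(N-1)$. By Fatou's lemma,
$$
\gamma\ge\liminf\int_0^\infty\mathbb P_0\big(v(\tau)>x\sqrt L\big)\,dx\ge\int_0^{2/\gamma}\Big(1-\frac{\gamma x}2\Big)dx=\frac1\gamma .
$$
Hence $\gamma\ge1$.

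If $\tau$ is deterministic, then $v(\tau)\le(\gamma+o(1))\sqrt L$. For every $x>\gamma$, the probability in (5) is then eventually one. Hence $\gamma^2\ge2$.

**Upper bound in part (2).** Apply (4) with $n=N-\lfloor N/\sqrt{2L}\rfloor$, for which $v=(1+o(1))\sqrt{2L}$.

**Upper bound in part (3).** The random split satisfies $W\le v(n)\le(1+o(1))W$ and $n/N\ge1-L^{-1/4}$, uniformly in $W$. In particular, $\mathbb Ev(n)=(1+o(1))\sqrt L$.

If $v(n)\ge v^*$, then $G_\mu(n/N)\le G^*$. The opposite event has probability at most $\mathbb P(W<v^*)\le(v^*-1)/(2\sqrt L)$, and on it Lemma 1 gives $G_\mu(n/N)\le(2+o(1))L$. Therefore, uniformly in $\mu$,
$$
\mathrm{MSE}\le(1+o(1))\sqrt L+G^*+(1+o(1))\sqrt L\,(v^*-1)\le(1+o(1))\sqrt L\,R^*(\mu).\qquad∎
$$

## D. Proof of Theorem 2

We first assume that $V$ exceeds a sufficiently large universal constant.

**Construction.** Set
$$
\kappa=\frac{\ln V}{32e^4\ln\ln V},\quad\lambda=e^4\ln\kappa,\quad\Delta=\sqrt V,\quad z=\frac\Delta\kappa,
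$$
$$
k=\lceil\lambda z/\varphi(z)\rceil,\qquad b=\lceil e^{\Delta^2/2+\Delta z}\rceil .
$$
Then $3\le z\le\Delta/2$ and $\lambda\le k\varphi(z)/z\le2\lambda$. Also $\ln(kb)=(1/2+o(1))V$ as $V\to\infty$, so $kb\le m$.

Let $\mu^0$ be zero on the first $kb$ actions and $-\Lambda$ on the rest, and use the block prior. For every split and every mean vector considered, the actions of mean $-\Lambda$ contribute at most $m(\Lambda+\Delta)^2\bar\Phi(\Lambda/\sqrt{2N})$ to $G_\mu$. Choose $\Lambda>0$ large enough that this is at most $1$. In particular, $R^*(\mu^0)\le3$.

**The oracle gains a factor of order $\kappa$.** Reserve $h=\lfloor N\kappa/V\rfloor$ samples for evaluation. Since $N\ge V$, we have $1\le h<N$ and $N/h\le2V/\kappa$. The selection fraction satisfies $r\ge1-\kappa/V$, so a planted action has mean score
$$
\sqrt r\,\Delta\ge r\Delta\ge\Delta-1/z.
$$

Put $y=\Delta+z+1/z$. Then $\varphi(y)\le\varphi(z)e^{-\Delta^2/2-\Delta z-\kappa}$. The probability that some action of mean zero has a score above $y$ is at most
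$$
kb\,\varphi(y)/z\le4\lambda e^{-\kappa}\le1/\kappa .
$$
Each planted score exceeds $y$ with probability at least
$$
\bar\Phi(z+2/z)\ge\varphi(z+3/z)/z\ge e^{-4}\varphi(z)/z .
$$
The probability that none does so is therefore at most $\exp(-e^{-4}\lambda)=1/\kappa$.

An action of mean zero is thus selected with probability at most $2/\kappa$. Every $\mu$ in the support of the prior satisfies
$$
R^*(\mu)\le2V/\kappa+2\Delta^2/\kappa+1\le5V/\kappa . \tag{6}
$$

**No estimator can follow the oracle.** Lemma 4 with $n=N$ gives
$$
\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb P_0)\le4\lambda\kappa=4e^4\kappa\ln\kappa\le\tfrac18\ln V .
$$
Let $\mathcal E=\{T\ge\Delta/2\}$. If $\bar{\mathbb P}(\mathcal E)\le1/2$, some $\mu$ in the support has MSE at least $\Delta^2/8=V/8$. Since $\kappa\asymp\psi(V)$, inequality (6) gives alternative 2.

If $\bar{\mathbb P}(\mathcal E)>1/2$, the data-processing inequality gives
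$$
\tfrac18\ln V\ge\tfrac12\ln\frac1{\mathbb P_0(\mathcal E)}-\ln2 .
$$
Hence $\mathbb P_0(\mathcal E)\ge V^{-1/4}/4$. The MSE at $\mu^0$ is then at least $V^{3/4}/16$, which is alternative 1. In both cases, $\rho(T)\ge c\,\psi(V)$.

**Bounded $V$.** It remains to show that $\rho(T)\ge c$ for all $m$ and $N$. Consider $\mu=(\theta,-\Lambda,\dots,-\Lambda)$ with $\theta\in\{0,1\}$, where $\Lambda$ is large enough that $R^*(\mu)\le3$ for both values. Any test between these two vectors has average error probability at least $\Phi(-1/2)$. Hence $T$ has MSE at least $\Phi(-1/2)/4$ at one of them. ∎

## E. Analysis of the Adaptive Ensemble Estimator

### E.1. Proof of Lemma 2

Let $Q_a$ be the $(j-1)$-th largest of the variables other than $Y_a$. The event in the lemma implies that some $a$ satisfies $Y_a>\theta_a+t$ and $Y_a-1>Q_a$. For $y>\theta_a+t$,
$$
\frac{\varphi(y-\theta_a)}{\varphi(y-1-\theta_a)}=e^{1/2-(y-\theta_a)}\le e^{1/2-t}.
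$$
Condition on the other variables and shift the integration variable by one. This gives
$$
\mathbb P(Y_a>\theta_a+t,\ Y_a-1>Q_a)\le e^{1/2-t}\,\mathbb P(Y_a>Q_a).
$$
Almost surely, exactly $j-1$ indices satisfy $Y_a>Q_a$. Summing over $a$ proves the lemma. ∎

### E.2. Proof of Lemma 3

We first show that, for every real $x$,
$$
\tfrac12\big(\Phi(x)+\Phi(x+1)\big)\le\Phi(x)^{1/4}. \tag{7}
$$
Put $p=\Phi(x)$. The inequality $(1+p)/2\le p^{1/4}$ holds at $p=1/8$ and at $p=1$, so by concavity it holds between them. This proves (7) for $p\ge1/8$. If $p<1/8$, then $p<e^{-2}$, and the Cauchy–Schwarz inequality gives
$$
\Phi(x+1)=\mathbb E\big[\mathbf 1\{Z\le x\}e^{-Z-1/2}\big]\le\sqrt{ep}\le p^{1/4}.
$$
This proves (7) in the remaining case.

We may assume that $\mathcal B$ is nonempty. Let $M=\max_{a\in\mathcal B}Y_a$. On the event in the lemma, at most $j-1$ variables exceed $M$, and none exceeds $M+1$. Define
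$$
w(y)=\tfrac12\big(\mathbf 1\{y\le M\}+\mathbf 1\{y\le M+1\}\big).
$$
The indicator of the event is at most $2^{j-1}\prod_{a\notin\mathcal B}w(Y_a)$. By independence and (7), its conditional probability given $M$ is at most
$$
2^{j-1}\prod_{a\notin\mathcal B}\Phi(M-\theta_a)^{1/4}=2^{j-1}\,\mathbb P(a_1\in\mathcal B\mid M)^{1/4}.
$$
Taking expectations and applying Jensen's inequality completes the proof. ∎

### E.3. Proof of Theorem 3

The parameters of Algorithm 1 satisfy $2^i\le v_i<2^{i+1}$, $1\le s_i\le\sqrt2$ and $1\le j_i-1\le i$. At level $i$, the means $\hat\mu^{(1)}_a$ have variance $s_i^2$, and the means $\hat\mu^{(2)}_a$ have variance $v_i$.

**Overestimation.** For $t\ge0$, we have $\mathbb E(Z-t)_+^2\le e^{-t^2/2}/2$. Given the ranking, the evaluation averages in $U_{i,1}$ and $U_{i,2}$ are normal with mean at most $\mu^*$. Their variances are $v_i$ and $v_i/j_i$, and each penalty equals $2\sqrt i$ standard deviations. Hence, for $q\in\{1,2\}$,
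$$
\mathbb E(U_{i,q}-\mu^*)_+^2\le v_ie^{-2i}/2\le(2/e^2)^i .
$$
Lemma 2, applied to $Y_a=\hat\mu^{(1)}_a/s_i$, gives $\mathbb P(U_{i,3}-\mu^*>s_it)\le i\,e^{1/2-i-t}$ for $t\ge0$. Integrating the tail,
$$
\mathbb E(U_{i,3}-\mu^*)_+^2\le4\sqrt e\;ie^{-i}.
$$
Summing over all terms yields
$$
\mathbb E(U-\mu^*)_+^2\le\frac{4}{e^2-2}+\frac{4e^{3/2}}{(e-1)^2}<7 . \tag{8}
$$
In particular, $\mathbb ET_{\rm AEE}\le\mu^*+\sqrt7-3<\mu^*$.

**The oracle's level.** Write $R^*=R^*(\mu)$, and let $h^*=N-n^*$ for an optimal split $n^*$. Let $i$ be the smallest level with $h_i\le h^*$. It exists because the last level has $h_i=1$.

If $i>1$, then $N/h^*>v_{i-1}\ge2^{i-1}$. The inequality $N/h^*\ge2^{i-1}$ also holds for $i=1$. From now on we fix this level and drop the subscript from $v_i,s_i,j_i$. By Lemma 1,
$$
2^i\le\min\{2R^*,N\},\qquad v\le4R^*,\qquad\mathbb E\Delta_{a_1}^2\le R^*. \tag{9}
$$
We also have
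$$
2^{j-1}\le2i^{1/8},\qquad j\ge c\ln(i+1). \tag{10}
$$
When $j=m$, the second inequality in (10) follows from $2^i\le2R^*\le C\ln m$. Otherwise it is immediate from the definition of $j$.

**Underestimation.** Fix an optimal action $a^*$, and define the noise terms
$$
\xi_1=\hat\mu^{(2)}_{a_1}-\mu_{a_1},\qquad\xi_2=\frac1j\sum_{l\le j}\big(\hat\mu^{(2)}_{a_l}-\mu_{a_l}\big),\qquad\xi_3=\hat\mu^{(1)}_{a^*}-\mu^* .
$$
Their second moments are $v$, $v/j$ and $s^2$. Also put
$$
p=2\sqrt{iv},\qquad\Gamma=\max_{l\le j}\Delta_{a_l},\qquad\mathcal E=\{\hat\mu^{(1)}_{a_1}-\hat\mu^{(1)}_{a_j}\le s\}.
$$
The three estimates at level $i$ give
$$
\begin{aligned}
(\mu^*-U)_+&\le\Delta_{a_1}+|\xi_1|+p,\\
(\mu^*-U)_+&\le\Gamma+|\xi_2|+p/\sqrt j,\\
(\mu^*-U)_+&\le|\xi_3|+is\qquad\text{on }\mathcal E^c .
\end{aligned}
$$
The last line uses $\hat\mu^{(1)}_{a_1}\ge\hat\mu^{(1)}_{a^*}$. We use the better of the first two bounds on $\mathcal E$ and the third bound on $\mathcal E^c$, which gives
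$$
(\mu^*-U)_+\le\Delta_{a_1}+|\xi_1|+|\xi_2|+|\xi_3|+is+\frac p{\sqrt j}+\mathbf 1_{\mathcal E}\min\{\Gamma,p\}. \tag{11}
$$
By (9) and $i^2\le2^{i+1}$, each of the first five terms has second moment at most $CR^*$. By (9) and (10), the square of the sixth term is at most $CR^*\,i/\ln(i+1)$.

For the last term, apply Lemma 3 to $Y_a=\hat\mu^{(1)}_a/s$ with $\mathcal B=\{a:\Delta_a>t\}$. Markov's inequality and (9) then give
$$
\mathbb P(\mathcal E,\ \Gamma>t)\le2^{j-1}(R^*/t^2)^{1/4}.
$$
Therefore,
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\min\{\Gamma,p\}^2\big]=\int_0^p2t\,\mathbb P(\mathcal E,\ \Gamma>t)\,dt\le\tfrac43\,2^{j-1}(R^*)^{1/4}p^{3/2}\le C\,i^{7/8}R^* .
$$
Since $i^{7/8}\le Ci/\ln(i+1)$, combining (8) and (11) yields
$$
\mathbb E(T_{\rm AEE}-\mu^*)^2\le CR^*\frac{i}{\ln(i+1)}\le CR^*\,\psi\big(\min\{N,R^*\}\big),
$$
where the last step uses (9).

Finally, $R^*\le C\ln m$, so $\rho(T_{\rm AEE})\le C\psi(V)$. Theorem 2 gives the matching lower bound. ∎
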